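# Fair Matchings in General Graphs with Any Number of Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G=(V,E)$ be a graph with $n$ vertices and $m$ edges, in which every vertex ranks its neighbors, possibly with ties. A matching is *fair* if it has maximum size and, among such matchings, uses the worst rank as rarely as possible, then the second worst rank, and so on. Huang, Kavitha, Mehlhorn and Michail compute a fair matching of a bipartite graph in $\tilde O(r^*m\sqrt n)$ time, where $r^*$ is the worst rank in the matching.

We give a randomized algorithm for all graphs, bipartite or not, that runs in $(m\sqrt n+m^{2/3}n)\,n^{o(1)}$ time on a word RAM and is correct with high probability. The bound does not depend on the number of ranks, and it equals $m^{1+o(1)}\sqrt n$ when $m\ge n^{3/2}$. It also holds for rank-maximal matchings. The main idea is to obtain the blossoms from the fixed point of a contraction.

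**Keywords and phrases** Matching with Preferences, Non-bipartite Matching, Blossoms, Nonexpansive Maps, Lexicographic Flows

## 1 Introduction

Let $G=(V,E)$ be a simple graph with $n$ vertices, $m$ edges and no isolated vertex. Each vertex gives each of its neighbors a rank in $\{1,\dots,r\}$, and ties are allowed. We do not assume that $G$ is bipartite, so this is a *roommates* instance. Such instances arise when the members of one group must be paired with each other.

▶ **Definition 1.** For a matching $M$, let $n_i(M)$ be the number of vertices matched to a neighbor of rank $i$. The matching $M$ is *fair* if $(|M|,-n_r(M),\dots,-n_1(M))$ is lexicographically maximum.

For bipartite graphs, Huang, Kavitha, Mehlhorn and Michail [14] find a fair matching in $\tilde O(r^*m\sqrt n)$ time, or in $r^*$ times matrix multiplication time up to logarithmic factors. They solve one linear program per rank, so almost-linear-time minimum-cost flow [3, 7] improves their bound to $r^*m^{1+o(1)}$.

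For general graphs, one can encode the ranks by weights of order $n^r$. Weighted matching algorithms then need $O(n(m+n\log n))$ arithmetic operations [11] or $\tilde O(rm\sqrt n)$ arithmetic operations [8, 12], and a weight occupies about $r$ words. When $r$ is large, none of these bounds is below $mn$, even if arithmetic has unit cost.

We show that a fair matching of any graph can be computed, with high probability, in time

$$(m\sqrt n+m^{2/3}n)\,n^{o(1)}$$

on a RAM with $O(\log n)$-bit words (Theorem 12). We assume only that a rank fits in a word. For $m\ge n^{3/2}$, this removes both bipartiteness and the factor $r^*$ from the bound $\tilde O(r^*m\sqrt n)$, at the price of $n^{o(1)}$. For sparser graphs the second term dominates. The bound is then at most $m^{1+o(1)}n^{2/3}$, but scaling can be faster if $r$ is small. We use two techniques.

**A fixed-point technique.** We treat every blossom with at most $s$ vertices as an additional vertex with its own demand, and solve a fractional matching problem. The odd cycles of the solution are again blossoms, and they prescribe new demands. We show that this map on demands is nonexpansive in the $\ell_1$ norm. After a discount by $1-1/s$ it converges in $O(s\log n)$ rounds. From the result, only $O(n/s)$ searches of Edmonds' algorithm are needed.

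**An interior point technique.** Each round is an instance of the following problem.

> *Lexicographic flow problem.* Given a network with capacities, supplies and cost functions $c_1,\dots,c_L$, find a feasible flow $x$ that lexicographically minimizes $(c_1\cdot x,\dots,c_L\cdot x)$.

For polynomially bounded integer data, we solve it in time almost linear in the size of the network plus the number of nonzero costs. As a by-product, this covers fair matchings and b-matchings in bipartite graphs directly, in $m^{1+o(1)}$ time. The subject of this paper is the non-bipartite case.

### 1.1 Background

Fairness is one of several profile-based criteria. The best studied one is the following [15].

▶ **Definition 2.** A matching $M$ is *rank-maximal* if $(n_1(M),\dots,n_r(M))$ is lexicographically maximum. It is *maximum cardinality rank-maximal* if $(|M|,n_1(M),\dots,n_r(M))$ is lexicographically maximum.

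Maximum cardinality matching in general graphs was recently solved in $m^{1+o(1)}$ time [19] and, independently, in $n^{2+o(1)}$ time [17]. These results do not handle ranks, and we do not use them.

The work closest to our first technique is that of Chandrasekaran, Végh and Vempala [5]. They solve weighted matching with $O(n\log n)$ linear programs, reading new blossoms off the odd cycles of each solution. Nonexpansive maps were applied to stable roommates by Feder [10], and discounting such a map is a classical device [4]. Slack that grows with the size of an odd set appears in [1, 19]. Leaving a few vertices to final searches, and singling out the largest child of a blossom, are ideas from scaling algorithms [8, 12]. We compare long vectors by fingerprints, as in [16].

Our second technique follows [14] in deleting non-tight edges one rank at a time. It uses the $\ell_1$ interior point steps of [7] and the data structures of [2, 6]. Working with potentials in order to survive deletions is an idea of [2].

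*Organization of the paper.* Section 2 defines the map, Section 2.1 evaluates it, and Section 2.2 gives the main algorithm. Section 3 solves the lexicographic flow problem and does not depend on Section 2.

## 2 Our fixed-point technique for fair matchings

We solve a more general problem. Every edge has a weight $w(e)\in\mathbb Z^L$, vectors are compared lexicographically, and we seek a matching of maximum weight. The nonzero coordinates of a vector are its *digits*. We assume that each weight has $O(1)$ digits, each of absolute value $n^{O(1)}$. After dropping unused coordinates, $L=O(m)$.

For each edge $e$ we append a *private* coordinate, in which $e$ has a 1 and all other edges have a 0. This only breaks ties. We assume that $n$ is large and put

$$s=\lfloor\min\{\sqrt n,\ m^{1/3}\}\rfloor,\qquad \varepsilon=1/s .$$

A *blossom* is a single vertex (a *trivial* blossom) or a cycle $(B_1,e_1,\dots,B_k,e_k)$ with $k\ge3$ odd. Here the *children* $B_i$ are vertex-disjoint blossoms, and the *cycle edge* $e_i$ joins $B_i$ to $B_{i+1}$. We also write $B$ for the vertex set of $B$.

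For $v\in B$ we define a perfect matching $M_B(v)$ of $B\setminus\{v\}$. It is empty if $B$ is trivial. Otherwise let $v\in B_i$. Take $M_{B_i}(v)$, the cycle edges that pair up the other children, and $M_{B_j}(u)$ for each endpoint $u\in B_j$ of these edges. Let $\mu_B(v)=w(M_B(v))$. By construction,

$$\mu_B(v)-\mu_{B_i}(v)\ \text{ is the same for all } v\in B_i. \tag{1}$$

▶ **Lemma 3.** *Every blossom $B$ has a tree $D_B$ on its vertex set such that the labels $\mu_B(u)-\mu_B(v)$ of the tree edges $uv$ have $O(|B|\log n)$ digits in total. The tree contains the labeled trees of the children. It can be built from them in time $\tilde O(|B|-\max_i|B_i|)$.*

**Proof.** By (1), the labels in the children's trees remain valid. Let $e_{i-1}=ua$ and $e_i=a'v$, with $a,a'\in B_i$. Comparing $M_B(u)$ with $M_B(v)$ gives

$$\mu_B(u)-\mu_B(v)=w(e_i)+\mu_{B_i}(a')-w(e_{i-1})-\mu_{B_i}(a).$$

This vector has $O(|B_i|)$ digits, and the pair $uv$ connects $B_{i-1}$ to $B_{i+1}$. As $k$ is odd, these $k$ pairs form one cycle through all children. We add all of them except the one for a largest $B_i$. A vertex lies in a child other than this largest one at most $\log_2n$ times, which gives the bound. ◀

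Let $\mathcal B$ be the set of all blossoms with at most $s$ vertices. A *link* $h$ is one of the following.

- A triple $(B,uv,C)$, where $B,C\in\mathcal B$ are disjoint, $u\in B$, $v\in C$ and $uv\in E$. It joins $B$ to $C$ and stands for the matching $M_h=M_B(u)\cup\{uv\}\cup M_C(v)$.
- A pair $(B,u)$ with $u\in B\in\mathcal B$, called a *half-link*. Its only end is $B$, and $M_h=M_B(u)$.

The cycle edges of a nontrivial blossom define its *cycle links*, which form an odd cycle through its children.

A *demand vector* $b$ gives each nontrivial $B\in\mathcal B$ a number $b_B\in[0,1]$. Trivial blossoms always have demand 1. Consider the following program and its dual, where $y^B_u$ abbreviates $Y_B-\mu_B(u)$.

$$\max\sum_h w(M_h)\,x_h\quad\text{s.t.}\quad\sum_{h\text{ at }B}x_h=b_B\ \ \forall B,\qquad x\ge0;$$

$$\min\sum_B b_BY_B\quad\text{s.t.}\quad y^B_u+y^C_v\ge w(uv)\ \ \forall (B,uv,C),\qquad y^B_u\ge0\ \ \forall (B,u).$$

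A blossom and its children have separate constraints. The half-links make the program feasible. The dual variables lie in $\mathbb R^L$, and a link is *tight* if its dual constraint holds with equality.

We break ties by a rule that does not depend on $b$. Let $x(B,u)$ be the total value of the links at $B$ whose vertex in $B$ is $u$, and let $x(B,u,e)$ be the part that uses the edge $e$. Order blossoms by decreasing size, and then by a canonical encoding of length $O(|B|)$. Among optimal solutions, we lexicographically maximize

1. the values $x(B,u)$, ordered by $B$ and then $u$;
2. then the values $x(B,u,e)$, ordered by $B$, $u$ and $e$;
3. then the values of the links $(B,uv,C)$, written with $u<v$ and ordered by $uv$, $B$ and $C$.

This leaves a unique solution $x(b)$, which is a vertex of the feasible region. For nontrivial $P\in\mathcal B$ define

$$\Gamma(b)_P=2\min\{x(b)_h:\ h\text{ is a cycle link of }P\}.$$

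Each child $C$ of $P$ meets two cycle links, so $\Gamma(b)_P\le b_C$. In particular $\Gamma(b)$ is a demand vector.

▶ **Lemma 4.** *For all demand vectors, $\|\Gamma(b)-\Gamma(b')\|_1\le\|b-b'\|_1$.*

**Proof.** The reduced costs of a basis, including the tie-breaking objectives, do not depend on $b$. So the segment from $b$ to $b'$ splits into finitely many closed segments, on each of which one basis gives $x(\cdot)$. It suffices to treat one such segment.

The constraint matrix is the incidence matrix of a graph with half-edges. Hence each component of the basis is a tree with one half-link, or a tree with one more link that closes an odd cycle. In a component of the second kind, changing one demand by $\Delta$ changes each link of the cycle by $\pm\Delta/2$. Twice the minimum over the cycle therefore changes by at most the total absolute change of the demands in that component. Each cycle belongs to at most one blossom, and $\Gamma_P=0$ if the cycle of $P$ is not contained in the basis. Now sum over the components. ◀

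A *forest* is a set of blossoms that contains $V$, is closed under taking children, and gives each member at most one parent. Two members of a forest are nested or disjoint, and at most $n/2$ members are nontrivial. Let $\mathcal F(b)$ consist of $V$, the blossoms of positive demand, and their descendants. We call $b$ *laminar* if $\mathcal F(b)$ is a forest. In that case the sizes of its members sum to at most $ns$.

▶ **Lemma 5.** *The map $(1-\varepsilon)\Gamma$ has a unique fixed point $b^*$, and $b^*$ is laminar.*

**Proof.** The map is a contraction by Lemma 4. If $b^*_P>0$, then the cycle of $P$ lies in the support of $x(b^*)$, and all children of $P$ have positive demand. Distinct cycles in the support of a vertex solution have no blossom in common. So no blossom has two parents. ◀

### 2.1 Solving the linear program

Dual values can have many digits, so we keep them implicitly. A *stored vector* is a persistent binary tree over the $L$ coordinates. Each tree node holds the fingerprint $\sum_j\xi_jv_j$ of its range, where the $\xi_j$ are chosen once, independently and uniformly from $\{1,\dots,n^c\}$. Changing one coordinate creates a new stored vector in $O(\log n)$ time and keeps the old one.

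A *short expression* is a combination of $O(1)$ stored vectors with coefficients from a fixed finite set of rationals. We find its sign in $O(\log n)$ time by following fingerprints to its first nonzero coordinate. A nonzero range has fingerprint zero with probability at most $n^{-c}$. Up to the first such error, the computation does not depend on the $\xi_j$. So for a large constant $c$, all tests are correct with high probability. This is our only use of randomness.

▶ **Lemma 6.** *Let $b$ be laminar, with entries that are multiples of $n^{-6}$. In time $(m+ns)n^{o(1)}$ we can compute $x(b)$, and short expressions for an optimal dual solution $Y$ of the program restricted to $\mathcal F=\mathcal F(b)$.*

**Proof.** Links at blossoms outside $\mathcal F$ have value zero. We build a network as follows.

- For each $B\in\mathcal F$ take a copy of $D_B$, with supply $b_B$ at one of its vertices $r_B$. Each tree edge gives two opposite arcs, and the arc from $v$ to $u$ has weight $\mu_B(u)-\mu_B(v)$.
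- For $u\in B$ add a node $[B,u]$, and an arc to it from the copy of $u$ in $D_B$. This arc has a 1 in a new coordinate, which implements the tie-breaking rule for $x(B,u)$.
- Add arcs of weight zero from $[B,u]$ to a common node $o$, and to $[P,u]$ if $B$ has a parent $P$.
- Add a mirror image of all this that shares only $o$. Its arcs are reversed, with the same weights, and its supplies are negated. Mirror nodes carry a prime.
- For each edge $uv$, in both orders, add an arc of weight $w(uv)$ from $[B_{uv},u]$ to $[B_{vu},v]'$. Here $B_{uv}$ is the largest member of $\mathcal F$ that contains $u$ but not $v$.

By Lemma 3 there are $\tilde O(m+ns)$ arcs and digits. The only directed cycles lie in the trees and have weight zero, so we may give every arc capacity $2n$.

A solution $x$ gives a symmetric flow whose weight is twice that of $x$, minus a constant. Conversely, a symmetric flow decomposes at each vertex $u$ into values $x(B,u,uv)$ with $v\notin B$. These can be paired up arbitrarily on each edge $uv$, because $B_{uv}$ and $B_{vu}$ are disjoint. We scale the supplies to integers, find a maximum weight flow by Theorem 16, and average it with its mirror image. This gives the values $x(B,u)$ of $x(b)$. It also gives the total value $x(e)$ of the links with edge $e$. Indeed, the weight equals $\sum x(e)w(e)+\sum x(B,u)\mu_B(u)$, and the vectors $w(e)$ are linearly independent.

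The second rule now splits over the vertices $u$. Go through the blossoms $B\ni u$ from the largest down. For the edges $e=uv$ with $v\notin B$, in order, let $x(B,u,e)$ be the minimum of what remains of $x(B,u)$ and of $x(e)$. To see that this choice can be completed, take a completion that assigns less. In it, a smaller blossom serves $e$, while $B$ serves a later edge or its half-link. The smaller blossom can serve whatever $B$ can, so the two can swap. For the third rule, the north-west corner rule on each edge gives the lexicographic maximum. With heaps, both steps take $\tilde O(m+ns)$ time.

For the dual, drop the tie-breaking coordinates and the capacities. Take the residual network of the flow given by $x(b)$, which has no cycle of positive weight. Add a root with arcs of weight zero to all nodes, and let $\phi$ be the longest path distances from it. Put

$$Y_B=\mu_B(r_B)+\tfrac12\big(\phi(r_B')-\phi(r_B)\big).$$

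Sum the distance inequalities along the two paths that represent a link, or along the path through $o$ for a half-link. This shows that $Y$ is feasible and that all links in the support of $x(b)$ are tight.

To find $\phi$, give every arc a last digit $-1$ and use Theorem 16, with large capacities, to send one unit from the root to every node. The optimal flow is acyclic, so its support contains a longest path tree. Walking down this tree stores all values of $\phi$ in $\tilde O(m+ns)$ time. ◀

### 2.2 Our main algorithm

A *state* of Edmonds' algorithm [9] consists of a matching $M$, a forest $\Omega$ of blossoms of any size, and vectors $y_v\ge0$ for $v\in V$ and $z_P\ge0$ for nontrivial $P\in\Omega$. They satisfy

$$y_u+y_v+\sum_{P\in\Omega:\ u,v\in P}z_P\ \ge\ w(uv)\qquad\text{for all }uv\in E,$$

with equality on $M$ and on all cycle edges of $\Omega$. Inside each $B\in\Omega$, the matching equals $M_B(v)$ for some vertex $v$, the *base* of $B$. A *defect* is an unmatched vertex with $y_v>0$. If there is no defect, then $M$ has maximum weight by complementary slackness.

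Two blossoms *conflict* if no forest contains both. The algorithm is as follows.

1. *Initialization.* Let $b=0$.
2. Repeat $\lceil 6s\ln n\rceil$ times:
   - a. Replace $b$ by $(1-\varepsilon)\Gamma(b)$, rounded down to multiples of $n^{-6}$.
   - b. While two blossoms of positive demand conflict, subtract the smaller demand from both.
3. Compute $x(b)$ and $Y$, and turn them into a state with $O(n/s)$ defects.
4. Remove the defects by Edmonds searches and return the matching.

▶ **Lemma 7.** *Each round takes $(m+ns)n^{o(1)}$ time and leaves $b$ laminar. After the last round, $\|b-(1-\varepsilon)\Gamma(b)\|_1\le\eta$, where $\eta=2n^{-4}$.*

**Proof.** The support of $x(b)$ has at most $n/2$ cycles, and we read $\Gamma(b)$ off them. For Step 2b, insert the blossoms of positive demand one at a time into a forest. If a descendant of the new blossom already has a different parent, then the root of its tree has positive demand and conflicts with the new blossom. Each cancellation costs $\tilde O(s)$ time and eliminates a blossom. Together with Lemma 6, this proves the first claim.

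By Lemma 5, one of any two conflicting blossoms has demand zero in $b^*$. So Step 2b does not increase $\|b-b^*\|_1$. Step 2a changes this distance from $d$ to at most $(1-\varepsilon)d+n^{-5}$. It starts at most $n$, so it ends at most $(s+1)n^{-5}\le n^{-4}$. Lemma 4 now gives the second claim. ◀

We turn to Step 3. Fix the final $b$, and write $x$, $\Gamma$ and $\mathcal F$ for $x(b)$, $\Gamma(b)$ and $\mathcal F(b)$. From now on all links have their ends in $\mathcal F$.

A member of $\mathcal F$ is *intact* if $x$ is positive on all cycle links of it and of its descendants. These links are tight. For an intact nontrivial $P$ let $z_P=2(\sum_CY_C-Y_P)$, where $C$ runs over the children. If $v$ lies in the child $C$, then $\mu_P(v)=\mu_C(v)+\sum_{C'\ne C}Y_{C'}$, and so

$$y_v^C=y_v^P+z_P/2. \tag{2}$$

An intact member is *firm* if it is trivial or $z_P>0$, and *soft* otherwise. Let $\Omega$ be the set of firm members, and call its maximal members *nodes*. Put $y_v=y^B_v$ for the node $B$ that contains $v$. Let $G_=$ be the graph on the nodes formed by the edges $uv$ between distinct nodes with $y_u+y_v=w(uv)$.

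▶ **Lemma 8.** *Let $P$ be intact and nontrivial.*

1. *If some link at $P$ is tight, then $z_P\ge0$.*
2. *All children of $P$ are firm.*
3. *If $P$ is firm, then the only tight links at its children are its cycle links.*

*Moreover, each component of $G_=$ has at most one cycle.*

**Proof.** For part 1, replace $P$ in the link by the appropriate child, and use (2) and dual feasibility.

For part 2, let $C$ be a nontrivial child. Then $z_C\ge0$ by part 1. The vector $Y_C$ is half an alternating sum of the weights of the cycle links of $P$. So it has $\pm1/2$ in the private coordinate of each cycle edge of $P$. The dual values of the children of $C$ are combinations of weights of edges inside $C$, and they vanish in these coordinates. Hence $z_C\ne0$.

Next take any $k$ disjoint members. The weights of the links between them are linearly independent, by the private coordinates. The weights of the tight ones lie in the span of $k$ dual values. So at most $k$ of these links are tight. This proves the claim about $G_=$.

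For part 3, take a tight link at a child $C$. By (2) and $z_P>0$, it is not a half-link, and its other end $C'$ is not disjoint from $P$. So $C'$ lies inside $P$. If $C'$ were not a child of $P$, then its parent would be firm and disjoint from $C$, and (2) would again contradict tightness. So the link joins two children. The cycle links already exhaust the bound just proved. ◀

Thus $\Omega$ is a forest, and the children of a soft member are nodes. Suppose $u$ and $v$ lie in different children $C,C'$ of a firm member. By (2), $y_u+y_v+\sum_{P\in\Omega:\,u,v\in P}z_P=y^C_u+y^{C'}_v$. Hence $(y,z)$ satisfies the inequalities of a state, with equality on cycle edges. It remains to find the matching. Call a node *needy* if $y_v>0$ for all of its vertices.

▶ **Lemma 9.** *The graph $G_=$ has a matching that misses only $O(n/s)$ needy nodes.*

**Proof.** Let $\eta_P=|b_P-(1-\varepsilon)\Gamma_P|$, so $\sum_P\eta_P\le\eta$.

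Let $P$ be firm and nontrivial. By Lemma 8.3, twice the value of each cycle link is an alternating sum of the children's demands, with one more plus sign than minus signs. So $\Gamma_P\ge1-\sum_C(1-b_C)$, and therefore $1-b_P\le\varepsilon+\eta_P+\sum_C(1-b_C)$. By induction,

$$\sum_{B\text{ a node}}(1-b_B)\le\varepsilon n/2+\eta. \tag{3}$$

For every nontrivial $P$ we have $b_P\le b_C+\eta_P$ for each child $C$, and $b_P\le\eta_P$ if $\Gamma_P=0$. So a member that is not intact has demand at most $\eta$. The links at such members have total value at most $n\eta$.

Let $H$ be the set of links in the support of $x$ all of whose ends are nodes or soft members. By Lemma 8.3, any other support link at a node or soft member has an end that is not intact. A soft end $P$ of a link in $H$ has $z_P=0$ by Lemma 8.1. So the edge of each link in $H$ belongs to $G_=$, and each half-link in $H$ uses a vertex with $y_v=0$.

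Define $\bar x$ on the edges of $G_=$ as follows. Each $h\in H$ adds $x_h$ to the edges of $M_h$ that join distinct nodes. Each soft $P$ subtracts $\Gamma_P/2$ from its cycle edges. Then $\bar x\ge0$. The *cover* of a node $B$ is its $\bar x$-degree plus the value of the half-links in $H$ whose vertex lies in $B$. Each link of $H$ at $B$, or at a soft parent of $B$, is counted once in the cover. Up to a loss of $n\eta$, the cover is therefore $b_B$, or $b_B+b_P-\Gamma_P$ if $B$ has a soft parent $P$. Thus

$$b_B-\varepsilon-2n\eta\ \le\ \operatorname{cover}(B)\ \le\ 1+\eta. \tag{4}$$

For a needy node, the cover equals the degree.

Each component of $G_=$ has at most one cycle. So its matching polytope is given by nonnegativity, the degree constraints, and the bound $(k-1)/2$ on each odd cycle of length $k$ [20, Chapter 25]. An odd cycle of $G_=$ defines a blossom $P$, and there are three cases.

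- *$P$ is soft.* The values $x_h-\Gamma_P/2$ vanish on one cycle link and sum to at most $1-\Gamma_P$ at each child. Their total is thus at most $(1-\Gamma_P)(k-1)/2$. The links at $P$ add at most $b_P(k-1)/2$. So the cycle carries at most $(1+\eta)(k-1)/2$.
- *$P$ is not soft and $|P|\le s$.* If $P\in\mathcal F$, then $P$ is not intact although its children are, so $\Gamma_P=0$. Otherwise $b_P=0$, so $\Gamma_P\le2\eta$. This component contains no child of a soft member, so $\bar x$ agrees with $x$ on the cycle. Some cycle edge has value at most $\eta$, and we set it to zero.
- *$|P|>s$.* There are at most $n/s$ such cycles. We set one edge of each to zero.

Now $\bar x/(1+\eta)$ is a convex combination of matchings. By (3) and (4), these matchings miss $O(n/s)$ needy nodes on average. ◀

To find such a matching, take two copies of $G_=$ and join the two copies of each node that is not needy. Compute a maximum matching in $O(m\sqrt n)$ time [18] and restrict it to one copy. Extend it into the nodes by the matchings $M_B(\cdot)$. In an unmatched node, choose a base with $y_v=0$ if there is one. This is a state with $O(n/s)$ defects, and each $y_v$ is a short expression.

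▶ **Lemma 10.** *Given a state in which every $y_v$ is a short expression, one defect can be removed in $\tilde O(m)$ time. Every $y_v$ that changes receives an expression whose length is bounded by an absolute constant.*

**Proof.** An Edmonds search grows an alternating tree of maximal blossoms from a defect $\rho$. It lowers $y$ on outer vertices and raises it on inner vertices, adjusting $z$, until an event occurs. An event is an edge becoming tight, an inner blossom reaching $z=0$, or an outer vertex reaching $y=0$. The search then grows the tree, forms an outer blossom, expands an inner blossom, or flips an alternating path and stops with fewer defects. Outer blossoms are never expanded.

The implementation in [13] takes $O(m\log n)$ operations per search. It needs numbers only to compare keys of the forms $y_u+y_v-w(uv)$, $y_v$ and $z_B$ for maximal $B$, or their halves. Dual changes do not affect the order within any of its queues. So we may keep no keys, and evaluate them whenever they are compared. Since $z_B=w(ab)-y_a-y_b$ for a cycle edge $ab$ of a maximal $B$, we only need short expressions for the current $y_v$.

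At the start, use Lemma 3 to store $\mu(v)=\mu_B(v)$ for each vertex $v$ and its maximal blossom $B$. This takes $\tilde O(n)$ time. Since cycle edges are tight, $y_v+\mu_B(v)$ is constant on each blossom $B$ of a state. Blossoms that are not outer existed at the start, so (1) gives the following formulas.

- If $v$ is outer, then $y_v=y_\rho+d(v)$, where $d(v)$ stays fixed for the rest of the search.
- If $v$ lies in an inner blossom entered by the edge $ua$ from an outer vertex $u$, then $y_v=w(ua)-y_u+\mu(a)-\mu(v)$.
- If $v$ is outside the tree and last left it at the expansion of a blossom with a cycle edge $ab$, then $y_v=\frac12(w(ab)+\mu(a)+\mu(b))-\mu(v)$.
- Every other vertex has its old expression.

Substitute these formulas into the equation of the latest event and solve for $y_\rho$. This gives a short expression for $y_\rho$, provided that the vectors $d(v)$ are stored. At the end of the search we store $y_\rho$ itself in $\tilde O(L)$ time, which gives the claim about lengths.

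It remains to store the $d(v)$, starting with $d(\rho)=0$. Suppose the tree grows by an edge $ua$ into a blossom $I$ with base $c$, and $c$ is matched to $c'$. Walk from $u$ to $a$, along the alternating path $M_I(a)\oplus M_I(c)$, and on to $c'$. Start from $d(u)$, add the weights of matched edges, subtract the others, and store every prefix sum. The last one is $d(c')$.

If $I$ or one of its descendants on this path is later expanded, then the children met by the path stay in the tree. For each child that becomes outer, the prefix sum at its base is the value of $d$ there. The vertices of the path thus never leave the tree, so all these paths have total length $O(n)$. A path is listed in near-linear time in its length: jump to the smallest blossom containing both ends, follow its cycle, and recurse.

Finally, whenever an edge of $D_B$ for an outer blossom $B$ has $d$ stored at only one end, use its label to store $d$ at the other end. This reaches all outer vertices. All trees involved are contained in the trees of the maximal blossoms at the end of the search. So building and traversing them takes $\tilde O(n)$ time by Lemma 3. ◀

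The formulas in this proof also show that the coordinates of $y$ remain half-integral and grow by at most an additive $n^{O(1)}$ per search. Hence they fit in $O(1)$ words.

We now add up the running time. Step 2 takes $s(m+ns)n^{o(1)}$ time. Step 3 takes the time of one more round plus $O(m\sqrt n)$. Step 4 takes $\tilde O(mn/s)$ time. The choice of $s$ gives the following.

▶ **Theorem 11.** *Let every edge of a graph have a vector weight with $O(1)$ nonzero coordinates, each an integer of absolute value $n^{O(1)}$. A matching of lexicographically maximum weight can be computed, with high probability, in $(m\sqrt n+m^{2/3}n)\,n^{o(1)}$ time on a word RAM.*

Each vector in Definitions 1 and 2 is a sum, over the edges of $M$, of vectors with at most three digits. Our main theorem follows.

▶ **Theorem 12.** *In any graph with preference lists, with ties and any number of ranks, a fair matching can be computed, with high probability, in $(m\sqrt n+m^{2/3}n)\,n^{o(1)}$ time on a word RAM. The same holds for a rank-maximal matching and for a maximum cardinality rank-maximal matching.*

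## 3 The lexicographic flow problem: our interior point technique

The notation of this section is separate from that of Section 2. Let $N$ bound the number of nodes, arcs and nonzero costs. All input numbers are integers of absolute value $N^{O(1)}$, and a feasible flow is assumed to exist.

We first remove the capacities in the usual way. An arc $pq$ of capacity $u$ becomes a new node of demand $u$. It has an arc from $p$ with the old costs and an arc from $q$ with zero costs, and the supply of $q$ grows by $u$. The network is now bipartite, with all arcs pointing the same way. Let $U\ge1$ bound the total supply.

We process the *levels* $c_1,c_2,\dots$ in order. At each level we delete arcs so that the remaining feasible flows are exactly the optimal ones. Let $E$ be the current set of arcs. The task is to process a level without looking at most of $E$.

We use three deterministic results. They hold for some $\gamma=N^{o(1)}$, for graphs of size $N^{1+o(1)}$ and numbers in a polynomial range.

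**(A)** [2, Theorem 1.5 and Section 4] For an undirected capacitated graph under edge insertions and deletions, one can maintain a capacitated forest $T$ on a superset of its nodes in amortized time $\gamma$. Paths in $T$ have at most $\gamma$ edges. A demand routable in the graph with congestion 1 is routable in $T$ with congestion 1. A demand on the graph's nodes that is routable in $T$ with congestion 1 is routable in the graph with congestion $\gamma$.

**(B)** [6, Section 3; 2, Section 5] Let $\mathcal S$ be the space of circulations, or of potential differences, of a graph with arc lengths $\ell_e>0$ and gradient $g$. One can maintain arc values $v$ under arc insertions and deletions and under the following call, which has fixed parameters $q,\lambda>0$.

- Either the call certifies that $|g\cdot d|\le\gamma q\sum_e\ell_e|d_e|$ for all $d\in\mathcal S$,
- or it adds to $v$ some $d\in\mathcal S$ with $\sum_e\ell_e|d_e|\le\lambda$ and $g\cdot d\le-q\lambda$.

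An arc is reported, with its value, no later than when it has moved by $\lambda/\ell_e$ since its insertion. The amortized time and the amortized number of reports per operation are at most $\gamma$. For potential differences, only the net value of $g$ at each node is needed.

**(C)** [3] A minimum-cost flow problem with $k$ arcs can be solved, with optimal potentials, in time $k\gamma$.

We rebuild the data structures after every $N$ updates. We may take $\gamma\ge\log^3N$ to be a power of two, and we put

$$\beta=\gamma^{-2},\quad\kappa=\gamma^{-4},\quad\theta=\gamma^{-6},\quad\omega=\gamma^{-8},\quad\lambda=\gamma^{-15}.$$

Let $\delta=N^{-O(1)}$ be sufficiently small. Our barrier is $\Lambda(v)=-\ln v$ for $v\ge\delta$, and $\Lambda(v)=\delta/v-1-\ln\delta$ for $0<v<\delta$. The second branch keeps values polynomially bounded away from zero whenever $\Lambda$ is polynomially bounded. Write $p(v)=-\Lambda'(v)=\max\{1/v,\delta/v^2\}$.

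We apply (B) to two functions $f$, with lengths that depend on $v$. Both have the following property. If $v_e$ moves by at most $\xi\omega/\ell_e$, where $\xi\le1/10$, then it moves by at most $\xi v_e$, and both $\ell_e$ and $\partial f/\partial v_e$ move by at most $3\xi\ell_e$.

We use $q=2\theta$. We compute lengths and gradients from the last reported values, called *estimates*, and we reinsert an arc whenever it is reported. The errors are then $O(\gamma^{-7})\ell_e$, also during the next move. So each call has one of two outcomes. It may make a *step*, which lowers $f$ by at least $\theta\lambda$ and has $\sum_e\ell_e|d_e|\le2\lambda$. Otherwise $v$ is *settled*, meaning that

$$|\nabla f(v)\cdot d|\le\kappa\sum_e\ell_e|d_e|\qquad\text{for all }d\in\mathcal S. \tag{5}$$

These margins allow estimates and step sizes to be rounded to multiples of $N^{-O(1)}$.

### 3.1 Maintaining a central flow

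We maintain positive potential differences $\sigma_e$, initially all equal to $1/U$. The value $x\cdot\sigma$ depends only on the potentials and supplies, so it is the same for all feasible flows $x$. We use lengths $\ell_e=p(\sigma_e)$ and the function

$$\Psi=x\cdot\sigma+\sum_{e\in E}\big(\Lambda(\sigma_e)+\ln(2N^2)\big).$$

An arc is deleted as soon as its estimate exceeds $N^2$, so all terms are nonnegative. The function starts at $O(N\log N)$, and neither steps nor deletions increase it. Hence there are $N^{1+o(1)}$ steps in total. An arc deleted by this rule has $\sigma_e>\Psi$. It therefore carries nothing in any integral feasible flow, and so nothing in any feasible flow.

Initially, and after each level, we make steps until $\sigma$ is settled. By duality, (5) says that some vector $x$ meets the supplies and has $|x_e-p(\sigma_e)|\le\kappa p(\sigma_e)$ for all $e$. This *central flow* is positive and hence feasible. From $x_e\le U$ we get $\sigma_e\ge\delta$, so $p(\sigma_e)=1/\sigma_e$. We never compute $x$. We know only the reciprocals $a_e$ of the estimates, which satisfy

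$$|x_e-a_e|\le2\kappa a_e,\qquad a_e\ge1/(2N^2).$$

For a feasible flow $x'$ define

$$Q(x')=\{e\in E:\ |x'_e-a_e|>\beta a_e/4\},\qquad \operatorname{var}(x')=\sum_{e\in Q(x')}(1+x'_e/a_e).$$

▶ **Lemma 13.** *For each level, let $x'$ be the central flow after the level, and measure $\operatorname{var}(x')$ with the values $a$ from before the level. The sum of these quantities over all levels is $N^{1+o(1)}$.*

**Proof.** A deleted arc contributes 1, and it does so once. For the surviving arcs let $q_e=\sigma_e/\sigma'_e$, where $\sigma'$ is the new settled point. Let $\Delta$ be the decrease of $\Psi$. There were at most $\Delta/(\theta\lambda)$ steps, so $W=\sum_e|\ln q_e|=O(\Delta/\theta)$.

The ratio $x'_e/a_e$ lies within a factor $1\pm3\kappa$ of $q_e$. So each surviving arc of $Q(x')$ has $|\ln q_e|\ge\beta/8$, and there are at most $8W/\beta$ of them. Evaluating $\Psi$ with the flow $x'$ at both points gives

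$$\sum_e x'_e\sigma'_e(q_e-1)=x'\cdot(\sigma-\sigma')\le\Delta+W.$$

Here $1/2\le x'_e\sigma'_e\le2$, and the negative terms sum to at least $-2W$. Thus $\sum_e\max\{q_e-1,0\}\le2\Delta+6W$. The surviving arcs therefore contribute $O(\Delta/(\beta\theta))$. The decreases $\Delta$ sum to $O(N\log N)$. ◀

### 3.2 Solving one level

Let $c$ be the cost function of the current level, $E_c\subseteq E$ its support, and $\mathsf{OPT}$ its minimum. Put $\zeta=1/(100N^2)$. We keep a set $A\supseteq E_c$ of *active* arcs, and the forest $T$ of (A) for the arcs $E\setminus A$ with capacities $a$. Euler tour trees on $T$ give the sums of supplies, and of the net values of $a$, over subtrees and components.

▶ **Lemma 14.** *Let $K\le N^{O(1)}$ and $|A|\le K\gamma^7$. In amortized time $K\gamma^{O(1)}$, one can find a set $A'\subseteq E\setminus A$ of $O(K\gamma^6\log N)$ arcs, and the cost $c\cdot z$ of a vector $z$ that meets the supplies, such that:*

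1. *$z\ge0$ on $A$, $\ z\ge-a/16$ on $A'$, and $z\ge a/4$ on all other arcs;*
2. *if some optimal flow $x'$ has $\operatorname{var}(x')\le K$, then $c\cdot z\le\mathsf{OPT}+\zeta$.*

**Proof.** *The starting point.* We seek values $\hat x_e$ on $A$, within $2\kappa a_e$ of $a_e$, with the following property. The demand left unmet by $\hat x$ on $A$ and by $a$ on $E\setminus A$ is routable in $T$ with congestion $2\kappa$. The central flow shows that such values exist. They affect only the $O(\gamma|A|)$ edges of $T$ on paths between endpoints of $A$, so (C) finds them. By (A), they extend to a feasible flow $\hat x$ with $|\hat x-a|\le2\gamma\kappa a$.

*The auxiliary network.* It contains $E$. For each edge of $T$, of capacity $u$, it also contains a new node with a *tree arc* from each of the two ends. A circulation changes these two arcs by opposite amounts, and so acts as a flow on that edge of $T$. Both tree arcs have *nominal value* $8\beta u$. An arc $e\in E\setminus A$ has nominal value $a_e$. Let $\omega_e=1$ on $E\setminus A$, and $\omega_e=\omega$ on active arcs and tree arcs.

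One copy of (B), for circulations in this network, is kept throughout the algorithm. We insert the arcs of $A$ with the values $\hat x_e$. Every other arc that has been reported or changed is reinserted with its nominal value, at a cost charged to that report or change. Let $v^0$ be the values now held. Outside $A$ they are within a factor $1\pm O(\gamma^{-7})$ of the nominal values. With $\rho_e=v_e/v^0_e$, we use

$$f(v)=t\,c\cdot v+\sum_e\omega_e\big(\rho_e-1+\Lambda(\rho_e)\big),\qquad \ell_e=\omega_e\,\frac{1+p(\rho_e)}{v_e^0}.$$

Using nominal values in place of $v^0$ adds only another error of $O(\gamma^{-7})\ell_e$. The sum in $f$ is nonnegative and starts at zero.

*The run.* Start with $t=N^{-O(1)}$ so small that $t\,|c\cdot x|\le1/2$ for all feasible flows $x$. Make steps, and double $t$ whenever $v$ is settled. Stop at a settled point with $t\ge60K/\zeta$, or after $CK\log N/(\theta\lambda)$ steps, where $C$ is a large constant. The bound on the number of steps keeps all values in a polynomial range.

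Let $A'$ consist of the arcs of $E\setminus A$ whose estimate is below $a_e/2$. All of them have been reported. A step changes the numbers $\ln v_e$ on $E\setminus A$ by $O(\lambda)$ in total, so $|A'|=O(K\log N/\theta)$.

*Part 1.* As $v>0$, the circulation $v-v^0$ has congestion at most $9\beta$ in $T$. Reroute that part in $E\setminus A$ with congestion $9\beta\gamma$, and add the resulting circulation to $\hat x$. This defines $z$. We have $z=v$ on $A$ and $|z-v|\le a/16$ on $E\setminus A$. Part 1 follows, and $c\cdot z=c\cdot v$ can be read from the active arcs.

*Part 2.* Let $x''=(1-2\delta)x'+2\delta x$, where $x$ is the central flow. For small $\delta$ we have $c\cdot x''\le\mathsf{OPT}+\zeta/2$. We claim that every settled point satisfies

$$t\,c\cdot(v-x'')\le30K. \tag{6}$$

This gives part 2 if the run stops at a settled point. Otherwise consider $f(v)-t\,c\cdot x''$. It starts at most 1. By (6) it grows by at most $30K$ at each of the $O(\log N)$ doublings, and the steps lower it by at least $CK\log N$. So it ends negative, and then $c\cdot v<c\cdot x''$.

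To prove (6), write $Q=Q(x')$ and let

$$Z=\{e\in E\setminus(A\cup Q):\ |\rho_e-1|>\beta\},\qquad S=A\cup Q\cup Z.$$

Put $v'=x''$ on $S$ and $v'=v$ on $E\setminus S$. On $A$, the vector $v'-v^0$ equals the circulation $x''-\hat x$. On $E\setminus A$ it differs from that circulation by at most $2\beta a$. By (A), a flow of congestion $2\beta$ in $T$ completes $v'-v^0$ to a circulation. This defines $v'$ on the tree arcs, where $\rho'_e=v'_e/v^0_e$ then lies in $[1/2,3/2]$.

The circulation $d=v'-v$ vanishes on $E\setminus S$. Since $T$ is a forest, $d$ uses only tree arcs on paths between endpoints of $S$, and there are at most $4\gamma|S|$ of these. On the support of $d$ we have $\rho'_e\ge\delta$. Applying (5) to $d$ gives $t\,c\cdot(v-x'')\le\sum_e\omega_e\tau_e$, where

$$\tau_e=(1-p(\rho_e))(\rho'_e-\rho_e)+\kappa(1+p(\rho_e))\,|\rho'_e-\rho_e|.$$

If $\rho'_e\ge\rho_e$, then $\tau_e\le2\rho'_e$. Otherwise $\rho_e>\delta$ and $\tau_e\le2\rho_ep(\rho_e)=2$. The contributions are therefore as follows.

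- The arcs of $Q$ contribute at most $6\operatorname{var}(x')\le6K$.
- The arcs of $A\setminus Q$ contribute at most $5\omega|A|\le K$.
- The tree arcs contribute at most $20\gamma\omega|S|\le21K+20\gamma^{-7}|Z|$.
- An arc of $Z$ has $|\rho'_e-1|\le\beta/2$ and $|\rho_e-1|>\beta$. So $\tau_e\le-\frac\beta2|\rho'_e-\rho_e|\le-\beta^2/4$.

Since $\beta^2/4\ge20\gamma^{-7}$, this proves (6). ◀

▶ **Lemma 15.** *A level can be processed in amortized time $(|E_c|+\operatorname{var}(x'))\gamma^{O(1)}$, where $x'$ is any optimal flow of that level.*

**Proof.** There is nothing to do if $E_c$ is empty. Otherwise we make attempts with $K=|E_c|,2|E_c|,4|E_c|,\dots$. An attempt starts from $A=E_c$ and applies Lemma 14 a total of $J=O(\log N)$ times, adding $A'$ to $A$ each time. Thus $|A|=O(K\gamma^6\log^2N)\le K\gamma^7$ throughout.

Let $z^1,\dots,z^J$ be the resulting vectors, let $F$ be the largest of their costs, and let $z^0$ be the central flow. Let $\bar z$ be the average of $z^0,\dots,z^J$ with weights proportional to $2^j$. An arc can be negative only in the run $j$ that activates it. Then $z^j_e\ge-a_e/16$ and $z^{j-1}_e\ge a_e/4$. So $\bar z$ is feasible. Also $\bar z\ge a/4$ outside the final set $A$, and $c\cdot\bar z\le F+\zeta$ for a suitable $J$.

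Now drop the nonnegativity constraints outside $A$. This contracts the components of $E\setminus A$ and leaves a flow problem with $|A|$ arcs, which we solve by (C). Let $R\le\mathsf{OPT}$ be its value, possibly $-\infty$. We accept the attempt if $F\le R+1/2$.

On acceptance, $\mathsf{OPT}\le c\cdot\bar z<R+1$, so $\mathsf{OPT}=R$ by integrality. The potentials found are then optimal for the whole level. We delete the arcs of positive reduced cost, all of which lie in $A$. By complementary slackness, the remaining feasible flows are exactly the optimal ones.

Finally suppose that $K\ge\operatorname{var}(x')$. Then $F\le\mathsf{OPT}+\zeta$ and $c\cdot\bar z\le\mathsf{OPT}+2\zeta$. Take integral optimal potentials for the level. Every arc outside $A$ has $\bar z_e\ge1/(8N^2)>2\zeta$, so its reduced cost is zero. These potentials are thus feasible for the dual of the contracted problem. Hence $R=\mathsf{OPT}$, and the attempt is accepted. ◀

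The central flow after a level is optimal for that level. So Lemmas 13 and 15 bound the time for all levels by $N^{1+o(1)}$. The values $a_e$ change $N^{1+o(1)}$ times in total, so updating $T$ and the auxiliary network between levels takes the same time. After the last level, (C) finds a feasible flow on the remaining arcs.

▶ **Theorem 16.** *A feasible lexicographic flow problem with at most $N$ nodes, arcs and nonzero costs, all of whose data are integers of absolute value $N^{O(1)}$, can be solved deterministically in $N^{1+o(1)}$ time.*

## References

1. K. J. Ahn and S. Guha. Near linear time approximation schemes for uncapacitated and capacitated b-matching problems in nonbipartite graphs. In *SODA*, 2014.
2. J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg and S. Sachdeva. Almost-linear time algorithms for decremental graphs: min-cost flow from duality. In *FOCS*, 2024. arXiv:2407.10830.
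3. J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In *FOCS*, 2023.
4. F. E. Browder. Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. *Arch. Rational Mech. Anal.* 24, 1967.
5. K. Chandrasekaran, L. A. Végh and S. Vempala. The cutting plane method is polynomial for perfect matchings. *Math. Oper. Res.* 41, 2016.
6. L. Chen, R. Kyng, Y. P. Liu, S. Meierhans and M. Probst Gutenberg. Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, s-t shortest path, and minimum-cost flow. In *STOC*, 2024. arXiv:2311.18295.
7. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.
8. R. Duan, S. Pettie and H.-H. Su. Scaling algorithms for weighted matching in general graphs. *ACM Trans. Algorithms* 14, 2018.
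9. J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards* 69B, 1965.
10. T. Feder. A new fixed point approach for stable networks and stable marriages. *J. Comput. Syst. Sci.* 45, 1992.
11. H. N. Gabow. Data structures for weighted matching and extensions to b-matching and f-factors. *ACM Trans. Algorithms* 14, 2018.
12. H. N. Gabow and R. E. Tarjan. Faster scaling algorithms for general graph-matching problems. *J. ACM* 38, 1991.
13. Z. Galil, S. Micali and H. N. Gabow. An $O(EV\log V)$ algorithm for finding a maximal weighted matching in general graphs. *SIAM J. Comput.* 15, 1986.
14. C.-C. Huang, T. Kavitha, K. Mehlhorn and D. Michail. Fair matchings and related problems. In *FSTTCS*: 339–350, 2013.
15. R. W. Irving, T. Kavitha, K. Mehlhorn, D. Michail and K. E. Paluch. Rank-maximal matchings. *ACM Trans. Algorithms* 2, 2006.
16. R. M. Karp and M. O. Rabin. Efficient randomized pattern-matching algorithms. *IBM J. Res. Dev.* 31, 1987.
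17. G. Z. Li, J. Li and J. Zhang. Maximum cardinality matching in $n^{2+o(1)}$ time. arXiv:2610.40591, 2026.
18. S. Micali and V. V. Vazirani. An $O(\sqrt{|V|}\,|E|)$ algorithm for finding maximum matching in general graphs. In *FOCS*, 1980.
19. OpenAI. Almost-linear-time maximum-cardinality matching in general graphs. Preprint, github.com/openai/math, 2026.
20. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, 2003.
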